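# The Computational Complexity of Likelihood Inference for Multifractal Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard filter for the Markov-switching multifractal duration model has at least $2^k$ states, where $k$ is the number of multipliers. This paper shows that whether the exponential cost can be avoided depends on the distribution of the multipliers. For binomial multipliers, and innovations whose logarithm has a positive log-concave density, we write the likelihood as a sum over integer flows with log-concave weights. Together with a recent counting theorem of Chen and Liu, this gives a fully polynomial randomized approximation scheme for the likelihood and the optimal forecasts, valid for all data and parameter values. We also give a Markov chain for the latent multipliers that needs no tuning and has spectral gap at least $1/(8k^2n^2)$ on any $n$ observations. Its steps have polynomial mean cost at stationarity when the data come from the model. In contrast, approximating the log-likelihood even to within $n^{1-\delta}$ is NP-hard, in the worst case over data and switching parameters, if the multipliers are log-normal. The same holds if they take $q\ge3$ rational values $\mu_1<\dots<\mu_q$ with $\mu_1\mu_q\ne\mu_2\mu_{q-1}$. The case of equality is left open.

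## 1 Introduction

The Markov-switching multifractal (MSM) process of Calvet and Fisher (2004) generates persistence by multiplying $k$ independent components that are renewed at different rates. Žikeš, Baruník and Shenai (2012) and Chen, Diebold and Schorfheide (2013) use it to model the time between financial market events. The resulting MSM duration (MSMD) model has only a handful of parameters, however large $k$ is.

The difficulty lies in computation. With binomial multipliers the Bayesian filter tracks $2^k$ probabilities, and with log-normal multipliers the state space is infinite. For this reason Lux (2008) estimates the model by the generalized method of moments, Žikeš et al. use the Whittle likelihood, and both replace optimal forecasts by linear ones. Something is lost in the exchange: in the application of Žikeš et al., maximum likelihood with optimal forecasting generally predicts better. It is therefore natural to ask whether the exponential cost belongs to the model or only to the filter. We answer this question for both standard specifications, and for all finitely supported multipliers with rational values outside one exceptional family.

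First, we show that the binomial model is tractable. Suppose that the logarithmic innovations have a positive log-concave density that can be evaluated efficiently, as in the exponential and Weibull cases. Then the likelihood, the optimal forecasts and the predictive densities can be approximated to relative error $\tau$ in randomized time polynomial in $1/\tau$ and in the size of the problem, including $k$. No assumption is made on how the data were generated, and the switching rates may be very small or very close together. The new step is an exact representation of the likelihood as a sum over integer flows with log-concave weights. The algorithm for such sums is due to Chen and Liu (2026). For Weibull innovations and a fixed compact parameter box, we deduce that the likelihood can also be maximized globally, to any given accuracy, in time polynomial in these quantities and the largest duration.

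Second, for the same binomial model we give a simple Markov chain for sampling the multipliers given the data. It has no tuning parameters, and its spectral gap is at least $1/(8k^2n^2)$ for every sample of size $n$. A step of the chain has random length. When the data come from the model, its mean cost at stationarity is $O(k^2n)$, uniformly in the parameters. These results concern growth rates, and we do not claim that the algorithms are faster than the filter at the values of $k$ now in use.

Finally, we show that tractability is special to the binomial case. Even with exponential innovations, it is NP-hard to approximate the log-likelihood to within $n^{1-\delta}$, for any fixed $\delta>0$, if the multipliers are log-normal. The infinite state space is not the cause, because the same conclusion holds for multipliers with three rational values that are not in geometric progression. More generally, it holds for $q\ge3$ rational values with $\mu_1\mu_q\ne\mu_2\mu_{q-1}$. These are worst-case statements, and the hard instances use extreme data and switching parameters. The binomial algorithm covers such inputs too, so the two sides of the comparison concern the same problem.

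The MSM is a factorial hidden Markov model in the sense of Ghahramani and Jordan (1997). The approximations of Rimella and Whiteley (2022) for such models require local structure in the observation density, whereas a duration depends on all the multipliers at once. Calvet, Fisher and Thompson (2006) use a particle filter, for which we know of no polynomial guarantee on arbitrary data. The closest work in aim is Hameedi (2026), who proposes an $O(k^q)$ recursion as an exact filter. That recursion carries only the marginal laws of the multipliers from one date to the next, and its reported output differs from that of the full filter. Our hardness result applies to the values $0.7,1,1.3$ used there. Unless P = NP, no polynomial-time filter gives the likelihood of that model on all inputs.

Our positive results build on work in approximate counting by Jerrum, Sinclair and Vigoda (2004), Brändén and Huh (2020), OpenAI (2026a, 2026b) and Chen and Liu (2026). In particular, the paired encoding, the factorial weights and the transport proof of the spectral gap follow the method of OpenAI (2026a, 2026b). What we add for the sampler is the encoding of the MSM, and the observation that the learned weights of those algorithms are unnecessary for data drawn from the model. The hardness proofs are independent of this literature.

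Section 2 sets out the model and the computational problem. Section 3 treats binomial multipliers, Section 4 treats the competing specifications, and Section 5 lists open questions. The proofs are in the Appendix.

## 2 The MSMD model

The durations are
$$
X_i=\psi_i\epsilon_i,\qquad \psi_i=\bar\psi\prod_{j=1}^kM_{j,i},
$$
where the innovations $\epsilon_i$ are iid, positive, of unit mean and independent of the multipliers. The multipliers are independent stationary Markov chains. At each date, $M_{j,i}$ is *renewed* with probability
$$
\gamma_j=1-(1-\gamma_k)^{b^{j-k}},\qquad b>1,\quad 0<\gamma_k<1,
$$
in which case it is drawn afresh from a distribution $F_M$. Otherwise it keeps its value. Concavity gives $\gamma_j\ge\gamma_kb^{j-k}$. If $\gamma_k\le1/2$, we also have $\gamma_j\le2\gamma_kb^{j-k}$.

In the binomial specification, $F_M$ puts mass $1/2$ on each of $m_0$ and $2-m_0$, where $1<m_0<2$. In the log-normal specification, $\log M\sim \mathrm N(-\lambda,2\lambda)$. We write $Z$ for the joint density of the observations $X_1,\dots,X_n$, and $\ell=\log Z$.

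### 2.1 The computational problem

An input consists of $k$, written in unary, and of rational observations and parameters, written in binary. Its length is thus at least $k+n$, and $\log(1/\gamma_1)$ is bounded by a polynomial in that length. The standard filter is not polynomial in this sense.

### 2.2 The binomial likelihood

Let $s_{j,i}=1$ if $M_{j,i}=m_0$, and $s_{j,i}=0$ otherwise. Put $N_i=\sum_js_{j,i}$ and $p_j=\gamma_j/2$. The transition probability $P_j(s,s')$ equals $1-p_j$ if $s=s'$, and $p_j$ otherwise. Let $g_i(m)$ be the conditional density at $X_i$ given $N_i=m$, that is, given that $\psi_i$ equals $\psi(m):=\bar\psi m_0^m(2-m_0)^{k-m}$. Then
$$
Z=2^{-k}\sum_{s\in\{0,1\}^{k\times n}}\ \prod_{i=1}^ng_i(N_i)\prod_{i=1}^{n-1}\prod_{j=1}^kP_j(s_{j,i},s_{j,i+1}).\tag{2.1}
$$

**Assumption 1.** *The density of $\log\epsilon_i$ is positive and log-concave on $\mathbb R$. The numbers $\log g_i(m)$ can be computed to $t$ binary places in time polynomial in $t$ and the input length.*

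Since $\log\psi(m)$ is affine in $m$, the first part gives
$$
g_i(m)^2\ge g_i(m-1)g_i(m+1).\tag{2.2}
$$
The log-concavity condition holds for exponential, Weibull, Burr, generalized gamma and log-normal innovations. It also holds for squared standard normal variables, so the results below apply to the squared returns of the MSM volatility model.

## 3 Estimation, smoothing and forecasting with binomial multipliers

### 3.1 The likelihood as a sum over flows

Build a directed graph with vertices $r_0,\dots,r_n$, and vertices $(j,i)$ for $1\le j\le k$ and $1\le i\le n-1$. Interpret $(j,0)$ as $r_0$ and $(j,n)$ as $r_n$. There are three kinds of arcs.

| Arc | Capacity | Weights of flows $0,1,\dots$ | Flow representing $s$ |
|---|---|---|---|
| $(j,i-1)\to(j,i)$, $1\le i\le n$ | $1$ | $1,\ 1$ | $s_{j,i}$ |
| $r_i\to(j,i)$, $1\le i<n$ | $2$ | $p_j,\ 1-p_j,\ p_j$ | $1+s_{j,i+1}-s_{j,i}$ |
| $r_i\to r_{i-1}$, $1\le i\le n$ | $k$ | $g_i(0),\dots,g_i(k)$ | $N_i$ |

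For $1\le i<n$, the vertex $r_i$ supplies $k$ units and each vertex $(j,i)$ absorbs one unit. Flow is conserved at $r_0$ and $r_n$.

Choose the flows $s_{j,i}$ on the first kind of arc arbitrarily. The balance condition at $(j,i)$ then determines the flow on the second kind. The conditions at $r_0,r_1,\dots$ successively determine the flow on the third kind. The resulting values are those in the last column, and they satisfy all the constraints. Feasible integer flows therefore correspond one-to-one to paths of the multipliers. Writing $w_a$ for the weights of arc $a$, we obtain
$$
Z=2^{-k}\sum_{\text{feasible integer flows }x}\ \prod_aw_a(x_a).\tag{3.1}
$$
Every sequence $w_a$ is log-concave, by (2.2) and because $p_j\le1/2$.

### 3.2 Maximum likelihood and optimal forecasting

We use the following result.

**Theorem A** (Chen and Liu, 2026, Corollary C.22). *Consider a directed graph with integer supplies and demands and integer capacities $d_a$. Suppose that each arc has an explicitly listed table $w_a(0),\dots,w_a(d_a)$ of nonnegative rational weights, which is log-concave and whose support is a nonempty interval. There is a fully polynomial randomized approximation scheme for the sum of $\prod_aw_a(x_a)$ over the feasible integer flows $x$.*

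Such a scheme achieves relative error $\tau$ with probability at least $1-\alpha$, in time polynomial in the input length, $1/\tau$ and $\log(1/\alpha)$. Applying it to (3.1) requires some care, since $g_i(m)$ is irrational and can be doubly exponentially small in $k$. This is done in Appendix A.1.

**Proposition 1.** *Consider the binomial MSMD model under Assumption 1. Given any input, a horizon $h\ge1$, a rational $x>0$ and $\tau,\alpha\in(0,1)$, a randomized algorithm computes*

1. *the log-likelihood $\ell$,*
2. *the logarithm of the optimal forecast $\mathrm E(X_{n+h}\mid X_1,\dots,X_n)$, and*
3. *the logarithm of the predictive density of $X_{n+h}$ at $x$,*

*each to within $\tau$, with probability at least $1-\alpha$. Its running time is polynomial in the input length (including $h$ and $x$), $1/\tau$ and $\log(1/\alpha)$.*

The number of parameters does not grow with $k$, so evaluating the likelihood also allows us to maximize it globally.

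**Proposition 2.** *Consider the binomial model with Weibull innovations of shape $\kappa$. Let $\Theta$ be a fixed compact box with rational corners in the parameter space of $\theta=(\bar\psi,m_0,b,\gamma_k,\kappa)$. A randomized algorithm returns $\hat\theta\in\Theta$ such that, with probability at least $1-\alpha$,*
$$
\ell(\hat\theta)\ge\max_{\theta\in\Theta}\ell(\theta)-\tau .
$$
*Its running time is polynomial in the input length, $\max_iX_i$, $1/\tau$ and $\log(1/\alpha)$.*

### 3.3 Sampling the multipliers

We now describe a sampler of the "worm" type (Prokof'ev and Svistunov, 2001). It introduces a local inconsistency into the path of the multipliers and moves it around until it disappears.

At each date there are $k$ *real* sites, one for each multiplier, and $k$ *auxiliary* sites. This makes $L=2kn$ sites in all. Each site $v$ has an incoming bit and an outgoing bit. We encode the bits by a subset $\omega$ of the $2L$ symbols $v^+,v^-$:
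$$
v^+\in\omega\iff\mathrm{out}(v)=1,\qquad v^-\in\omega\iff\mathrm{in}(v)=0 .
$$
A site is *empty*, *single* or *double* according as $\omega$ contains zero, one or two of its symbols. It is single exactly when its two bits agree.

For $0\le i\le n$, *block* $i$ consists of the plus symbols of date $i$ and the minus symbols of date $i+1$, where these dates exist. Call $\omega$ *admissible* if it contains $k$ symbols from each of blocks $0$ and $n$, and $2k$ symbols from every other block. An admissible set has $L$ symbols.

Let $m_i^+$ and $m_i^-$ count the auxiliary plus and minus symbols of date $i$ that are missing from $\omega$. For admissible $\omega$, define
$$
W(\omega)=2^{-k}\prod_{i=1}^n\frac{g_i(m_i^+)\,m_i^+!\,m_i^-!}{k!\;k^{\,m_i^++m_i^--k}}\ \prod_{i=1}^{n-1}\prod_{j=1}^kP_j\bigl(\mathrm{out}(j,i),\mathrm{in}(j,i+1)\bigr),\tag{3.2}
$$
where $(j,i)$ now denotes a real site. Put $W(\omega)=0$ for all other sets.

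Call $\omega$ *closed* if all its sites are single. Call it *open* if one site is empty, one is double and the rest are single. In an admissible closed configuration, exactly $k$ sites at each date carry the bit 1. Hence $m_i^+=N_i$ and $m_i^-=k-N_i$. The $\binom k{N_i}$ arrangements of the auxiliary bits cancel the factorials in (3.2), so the closed configurations have total weight $Z$. Under the law $\pi=W/Z$ on closed configurations, the real bits have exactly the conditional law of $(s_{j,i})$ given the data.

A *move* has two parts.

1. If $\omega$ is closed, delete the symbol of a uniformly chosen site. If $\omega$ is open, delete one of the two symbols of the double site, each with probability $1/2$. Call the remaining set $T$.
2. Add a symbol $e\notin T$ with probability proportional to $W(T\cup\{e\})$.

The new symbol must lie in the same block as the deleted one, so a move takes $O(k)$ arithmetic operations. A *step* starts from a closed configuration and makes moves until the configuration is closed again.

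**Proposition 3.** *Consider the binomial model under Assumption 1.*

*(i) For all data and parameters, the step chain is reversible with respect to $\pi$, its eigenvalues are nonnegative, and its spectral gap is at least*
$$
\frac1{L(2L-1)}\ge\frac1{8k^2n^2}.
$$

*(ii) Suppose that the data are generated by the model at the parameter value used in the sampler. Averaged over the data, the expected number of moves in a step started from $\pi$ is at most $4kn-1$.*

Under the conditions of (ii), one relaxation time thus costs $O(k^4n^3)$ operations on average, whatever the switching probabilities. The reason for (ii) is that the total weight of each kind of open configuration is a sub-probability density in the data. Its ratio to $Z$ is a likelihood ratio and has mean at most one.

## 4 Competing specifications of the multipliers

We now turn to multipliers with more than two values.

**Proposition 4.** *Let the innovations be exponential, let $\bar\psi=1$, and fix $\delta\in(0,1)$. It is NP-hard to compute $\ell$ to within additive error $n^{1-\delta}$ in each of the following cases.*

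*(i) $F_M$ is a fixed distribution whose support consists of $q\ge3$ positive rational numbers $\mu_1<\dots<\mu_q$ with*
$$
\mu_1\mu_q\ne\mu_2\mu_{q-1}.\tag{4.1}
$$
*The input consists of $k$, $b$, $\gamma_k$ and the data.*

*(ii) $F_M$ is log-normal, and $\lambda>0$ and $b>1$ are fixed rational numbers. The input consists of $k$, $\gamma_k$ and the data.*

Unless NP = RP, no randomized polynomial-time algorithm achieves this accuracy either. The log-likelihood is a sum of $n$ one-step predictive log-densities, so the same obstacle applies to computing each of these to within $n^{-\delta}$.

Both parts use data that stay constant for long stretches, together with very small renewal probabilities. The likelihood is then governed by the best way of attributing each change of level to a single multiplier.

In case (i), it is cheaper to renew a fast multiplier than a slow one. The attribution problem resembles the offline weighted server problem, whose hardness on spaces with many locations is studied by Gupta, Kumar and Panigrahi (2023). Here there are only three locations, and the costs must form an arithmetic progression. Two values of the multiplier store a bit, and the third allows the stored bits to be inspected without being erased. In case (ii), the Gaussian density of the renewed values produces a quadratic partitioning problem.

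## 5 Conclusion

The size of the state space does not determine the difficulty of likelihood inference in the MSMD model. Under Assumption 1, the binomial likelihood and its optimal forecasts admit fully polynomial approximation despite the $2^k$ states. Unless NP = RP, no such guarantee is possible for the likelihood of the log-normal model, or of the finitely supported models in Proposition 4.

Three questions remain open. The first is the case of equality in (4.1), of which the simplest example is three values in geometric progression. The second is whether the hard specifications become tractable on typical data at fixed parameter values, which Proposition 4 does not address. The third is whether the binomial algorithms can be made nearly linear in $n$ while keeping their guarantees on arbitrary data.

## A Mathematical appendix

### A.1 Proof of Proposition 1

For $n=1$, (2.1) reduces to a sum of $k+1$ terms, so let $n\ge2$. We replace the weights in (3.1) by rational log-concave tables of polynomial length.

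Put $G_i=\max_m\log g_i(m)$ and $K=kn\log(1/p_1)+\log(2/\tau)$. Every path has prior probability at least $p_1^{kn}$, and some path maximizes all the $g_i$ simultaneously. Hence $Z\ge p_1^{kn}\exp(\sum_iG_i)$. The paths with $\log g_i(N_i)<G_i-K$ for some $i$ contribute at most
$$
e^{-K}\exp\Bigl(\sum_iG_i\Bigr)\le\tau Z/2 .
$$

By (2.2), approximate evaluation of $\log g_i$ yields an interval $I_i$ that contains every $m$ with $\log g_i(m)\ge G_i-K$, and on which $\log g_i\ge G_i-K-1$. It also yields an integer $\hat G_i$ within 1 of $G_i$.

Put $\eta=\tau/(nk^2)$. Set $\hat g_i=0$ outside $I_i$, and on $I_i$ choose positive rationals with
$$
\bigl|\log\hat g_i(m)-\bigl(\log g_i(m)-\hat G_i-\eta m^2\bigr)\bigr|\le\eta/2 .
$$
These can be taken of polynomial length, because $K$ is polynomially bounded. The second differences of $\log\hat g_i$ on $I_i$ are at most $-2\eta+4(\eta/2)=0$, so $\hat g_i$ is log-concave. Finally, round each $p_j$ down to a rational, with logarithmic error at most $\tau/(kn)$.

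After $\sum_i\hat G_i$ is added back, these changes alter $\log Z$ by $O(\tau)$. Theorem A applies to the modified sum (3.1). Rescaling $\tau$ proves the first claim.

For the other two claims, append one date to (2.1). Give its transition the flip probabilities $\{1-(1-\gamma_j)^h\}/2$, which lie in $[p_j,1/2]$. Take its observation weight to be $\psi(m)$ for the point forecast, and the conditional density at $x$ for the predictive density. Both are log-concave in $m$. The required quantity is the ratio of the extended sum to $Z$, and the argument above approximates both sums. ∎

### A.2 Proof of Proposition 2

Let $P$ denote a bound, possibly changing from line to line, that is polynomial in the input length and $\max_iX_i$ and is uniform on $\Theta$. We show that $\|\nabla\ell\|\le P$. For Weibull innovations,
$$
\log g_i(N_i)=\log(\kappa/X_i)+v_i-e^{v_i},\qquad v_i=\kappa\log\{\Gamma(1+1/\kappa)X_i/\psi_i\},
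$$
and $|v_i|+\|\nabla v_i\|\le P$ on every path.

The path on which all multipliers always equal $m_0$ has probability at least $2^{-kn}$. On that path $\psi_i\ge\bar\psi$, so $e^{v_i}\le P$. Hence $\ell\ge-P$.

Write $\mathrm E^*$ for expectation over the multipliers given the data. The relative entropy of this conditional law with respect to the prior equals $\mathrm E^*\sum_i\log g_i(N_i)-\ell$, and it is nonnegative. It follows that $\sum_i\mathrm E^*e^{v_i}\le P$.

Next write $\gamma_j=1-e^{-a_j}$, where $a_j=-b^{j-k}\log(1-\gamma_k)$. Both $\log p_j$ and $\log(1-p_j)$ have derivative at most one in absolute value with respect to $\log a_j$, and $\|\nabla\log a_j\|=O(k)$. The logarithmic gradient of a summand of (2.1) is therefore bounded by $P(1+\sum_ie^{v_i})$. Its expectation under $\mathrm E^*$ is $\nabla\ell$, so $\|\nabla\ell\|\le P$.

Since $\Theta$ has dimension five, a rational grid of polynomial size contains a point whose log-likelihood is within $\tau/2$ of the maximum. Use Proposition 1 to evaluate $\ell$ to within $\tau/4$ at every grid point, with total failure probability at most $\alpha$. Return the point with the largest computed value. ∎

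### A.3 Proof of Proposition 3

A homogeneous polynomial of degree $d$ with nonnegative coefficients is *Lorentzian* if its support is M-convex and the Hessian of each of its partial derivatives of order $d-2$ has at most one positive eigenvalue. For a multi-affine polynomial, the support condition says that the support is the set of bases of a matroid. The class is preserved by nonnegative linear substitutions and by derivatives in nonnegative directions (Brändén and Huh, 2020, Definition 2.6, Theorem 2.10 and Corollary 2.11).

**Lemma 1.** *The polynomial $F(y)=\sum_\omega W(\omega)\prod_{e\in\omega}y_e$ is Lorentzian.*

*Proof.* The admissible sets are the bases of a partition matroid. Fix a set $S$ of $L-2$ symbols. We must examine the matrix with entries $W(S\cup\{e,e'\})$ for distinct $e,e'\notin S$, and with zero diagonal. It vanishes unless $S$ lacks one symbol in each of two blocks, or two symbols in one block.

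In the first case, (3.2) factorizes over blocks. The matrix then has the form $uv^\top+vu^\top$ and has at most one positive eigenvalue.

In the second case, divide the block into groups. The auxiliary plus symbols form one group, the auxiliary minus symbols form another, and the real symbols of each multiplier form a group of size at most two. Formula (3.2) factorizes over these groups. After a positive diagonal scaling, the matrix therefore has entry 1 between different groups and a constant off-diagonal entry $c_G$ within group $G$.

Suppose that $G$ has $m\ge2$ symbols missing from $S$. For a real group, $c_G=p_j^2/(1-p_j)^2\le1$. For an auxiliary plus group,
$$
c_G=\frac{g_i(m)g_i(m-2)}{g_i(m-1)^2}\cdot\frac m{m-1}\le\frac m{m-1}.
$$
For an auxiliary minus group, $c_G=m/(m-1)$. If $m=1$, put $c_G=1$.

The scaled matrix equals
$$
\mathbf 1\mathbf 1^\top-\bigoplus_G\bigl\{(1-c_G)\mathbf 1\mathbf 1^\top+c_GI\bigr\}.
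$$
The eigenvalues of a summand are among $c_G$ and $m-c_G(m-1)$, which are nonnegative. So the matrix has at most one positive eigenvalue. ∎

Let $\mathcal T$ be the collection of sets with one empty site and all other sites single. For $T\in\mathcal T$ and a function $f$ on $L$-element sets, put
$$
\mathcal E_T(f)=\min_{c\in\mathbb R}\sum_{e\notin T}W(T\cup\{e\})\bigl(f(T\cup\{e\})-c\bigr)^2 .
$$
The next lemma follows the single-defect transport method of OpenAI (2026a). We give the proof in full to obtain the constant.

**Lemma 2.** *For every $f$, we have $Z\operatorname{Var}_\pi(f)\le(2L-1)\sum_{T\in\mathcal T}\mathcal E_T(f)$.*

*Proof.* We use only that $F$ is multi-affine and Lorentzian and that $Z>0$.

*(a) Reduction to positive weights.* Substitute $y_e+\eta\sum_{e'}y_{e'}$ for each $y_e$, and keep the multi-affine part. Every $L$-element set now has positive weight. The new polynomial is Lorentzian: its support is a uniform matroid, and passing to the multi-affine part only restricts the Hessians to principal submatrices and removes their nonnegative diagonals. Both sides of the inequality are continuous as $\eta\downarrow0$. We may therefore assume that all weights are positive.

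*(b) Choice of a site.* Fix one symbol at each site of some set, and call the remaining sites *free*. Among the configurations that agree with this choice, let $z$ be the total weight of the closed ones. For distinct free sites $a,l$, let $z_{al}$ be the total weight of those with $a$ empty, $l$ double and all other sites single. We claim that some free site $a$ satisfies
$$
z_{la}\le z\quad\text{for every other free site }l.\tag{A.1}
$$

Differentiate $F$ in the fixed symbols. Retain two or three free sites, and apply $\partial_{v^+}+\partial_{v^-}$ at every other free site $v$. Then set the variables of all sites that were not retained to zero, and identify the two variables of each retained site. The result is Lorentzian.

With two retained sites, it is $zy_ay_l+z_{al}y_l^2+z_{la}y_a^2$. Hence $4z_{al}z_{la}\le z^2$.

With three retained sites $a,v,l$, its derivative in $y_l$ has Hessian
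$$
\begin{pmatrix}2z_{va}&z&2z_{vl}\\ z&2z_{av}&2z_{al}\\ 2z_{vl}&2z_{al}&0\end{pmatrix}.
$$
This matrix has exactly one positive eigenvalue, so its determinant $8(zz_{al}z_{vl}-z_{va}z_{al}^2-z_{av}z_{vl}^2)$ is nonnegative. Hence $z_{av}z_{vl}\le zz_{al}$.

The two inequalities show that the relation $z_{al}>z$ is a strict partial order on the free sites. A minimal element satisfies (A.1).

*(c) Transport between the two values of $a$.* Let $z_\pm$ be the total weight, and $\bar f_\pm$ the weighted mean of $f$, over the closed configurations that contain the fixed symbols and $a^\pm$. Thus $z=z_++z_-$.

Order the free sites other than $a$, and assign one symbol to each in turn. This gives a binary tree of partial assignments $\sigma$. The *slots* of $\sigma$ are $a^+$, $a^-$ and the unused symbol of each site assigned in $\sigma$. For a slot $e$, let $u_e(\sigma)$ be the total weight of the sets consisting of the fixed symbols, $\sigma$, $e$, and one symbol from each unassigned free site other than $a$.

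We construct numbers $h_e(\sigma)$ satisfying
$$
\sum_eu_e(\sigma)h_e(\sigma)=0.\tag{A.2}
$$
At the root, take $h_{a^\pm}=\pm1/z_\pm$. Suppose that the next site is $l$, giving children $\sigma^\pm$. The old slots keep their values $h$. Let $u^\pm$ be the vectors of their weights in the two children, so that $u^++u^-=u(\sigma)$. The new slot has the same weight $V$ in both children, since in both it makes $l$ double. Give it the value $-(u^\pm\cdot h)/V$ in $\sigma^\pm$. Then (A.2) holds in both children, and the two new values sum to zero.

Each leaf $\sigma$ determines a set $T_\sigma\in\mathcal T$ with $a$ empty. A configuration with $a$ empty and $l$ double arises from two leaves, with opposite values of $h$. These terms cancel, and so
$$
\bar f_+-\bar f_-=\sum_{\text{leaves }\sigma}\sum_eu_e(\sigma)h_e(\sigma)f(T_\sigma\cup\{e\}).
$$
By (A.2), we may subtract a constant from $f$ within each leaf. The Cauchy–Schwarz inequality gives
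$$
(\bar f_+-\bar f_-)^2\le H\sum_{\text{leaves }\sigma}\mathcal E_{T_\sigma}(f),\qquad H=\sum_{\text{leaves }\sigma}\sum_eu_e(\sigma)h_e(\sigma)^2.\tag{A.3}
$$

*(d) Bounding $H$.* The slots $a^\pm$ contribute $1/z_++1/z_-$. The slot of site $l$ contributes $\sum2(u^+\cdot h)^2/V$, where the sum is over the nodes at which $l$ is about to be assigned.

Fix $l$. At a node where $l$ is unassigned, define a matrix $B$ indexed by the slots, with zero diagonal. The entry $B_{ee'}$ is the total weight of the sets consisting of the fixed symbols, $\sigma$, both $e$ and $e'$, and one symbol from each unassigned free site other than $a$ and $l$. Put $\Phi(\sigma)=-h^\top Bh$.

When a site other than $l$ is assigned, $\Phi(\sigma^+)+\Phi(\sigma^-)=\Phi(\sigma)$. Indeed, the entries between old slots add up to those of the parent. The entries involving the new slot agree in the two children and are multiplied by opposite values. At the root, $\Phi=2z_{la}/(z_+z_-)$.

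At a node where $l$ is about to be assigned, consider
$$
\begin{pmatrix}B&u^+&u^-\\ (u^+)^\top&0&V\\ (u^-)^\top&V&0\end{pmatrix}.
$$
This is a principal submatrix of the Hessian of a derivative of $F$ of order $L-2$ in nonnegative directions, so it has at most one positive eigenvalue. Its lower right $2\times2$ block already has one. The Schur complement of that block is therefore negative semidefinite. Since $u^-\cdot h=-u^+\cdot h$, we obtain
$$
2(u^+\cdot h)^2/V\le\Phi(\sigma).
$$
Summing over these nodes, then over $l$, and using (A.1), gives
$$
H\le\frac{z+2\sum_lz_{la}}{z_+z_-}\le(2L-1)\frac z{z_+z_-}.\tag{A.4}
$$

*(e) Decomposition of the variance.* Reveal a closed configuration one site at a time, always choosing the next site by (A.1). The usual decomposition of variance along this decision tree gives
$$
Z\operatorname{Var}_\pi(f)=\sum_{\text{nodes}}\frac{z_+z_-}z(\bar f_+-\bar f_-)^2 .
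$$
Apply (A.3) and (A.4) at each node. A set $T\in\mathcal T$ is used at only one node, namely the node reached by following the symbols of $T$ until its empty site is chosen. The lemma follows. ∎

*Proof of part (i).* Let $K$ be the transition matrix of a move. Put $\nu=LW$ on closed configurations and $\nu=2W$ on open ones. Then
$$
\nu(\omega)K(\omega,\omega')=\sum_{T\in\mathcal T:\ T\subset\omega\cap\omega'}\frac{W(\omega)W(\omega')}{\sum_{e\notin T}W(T\cup\{e\})}.
$$
Hence $K$ is reversible and positive semidefinite, and $\langle f,(I-K)f\rangle_\nu=\sum_T\mathcal E_T(f)$.

Let $C$ denote the closed configurations of positive weight, and $O$ the open configurations reachable from them. The step chain has transition matrix
$$
Q=K_{CC}+K_{CO}(I-K_{OO})^{-1}K_{OC},
$$
which is reversible with respect to $\pi$ and positive semidefinite.

Given $f$ on $C$, extend it harmonically to $O$ and by zero elsewhere. Then $(I-K)f$ vanishes on $O$ and equals $(I-Q)f$ on $C$. By Lemma 2,
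$$
LZ\,\langle f,(I-Q)f\rangle_\pi=\sum_T\mathcal E_T(f)\ge\frac{Z\operatorname{Var}_\pi(f)}{2L-1}.
$$
This is the stated bound on the gap.

*Proof of part (ii).* Let $Z_{al}$ be the total weight of the open configurations with $a$ empty and $l$ double. By Kac's formula, the mean number of moves in a step started from $\pi$ is
$$
\frac{\nu(C\cup O)}{\nu(C)}\le1+\frac2L\sum_{a\ne l}\frac{Z_{al}}Z .
$$
The data have density $Z$, so $\mathrm E(Z_{al}/Z)$ is the integral of $Z_{al}$ over the data. It suffices to show that this integral is at most one, since the mean is then at most $1+2(L-1)=4kn-1$.

Integration replaces each factor $g_i$ in (3.2) by one. Given $a$, $l$ and the real bits, admissibility determines all the numbers $m_i^\pm$. Summing the factor for date $i$ over its auxiliary symbols gives the following values.

| Auxiliary sites at date $i$ | $m_i^++m_i^-$ | Sum |
|---|---|---|
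| all single | $k$ | $1$ |
| one empty, none double | $k+1$ | $m_i^+m_i^-/k^2$ |
| one double, none empty | $k-1$ | $1$ |
| one empty, one double | $k$ | $\binom{k-2}{m_i^+-1}\big/\binom k{m_i^+}$ |

Each value is at most one. It remains to sum $2^{-k}\prod P_j$ over the real bits. At a single site, the outgoing bit equals the incoming bit. At an empty or double site, both bits are prescribed. Summing backwards in time, and using that the rows of $P_j$ sum to one, gives a total of at most one. ∎

### A.4 Proof of Proposition 4

#### A.4.1 A common estimate

With exponential innovations,
$$
\ell=\log\Lambda-n-\sum_i\log X_i,\qquad\Lambda=\mathrm E\prod_{i=1}^n\varphi(\log X_i-\log\psi_i),
$$
where $\varphi(u)=\exp(1+u-e^u)\le1$ and the expectation is over the multipliers. It suffices to prove hardness for $\log\Lambda$. We have $\varphi(u)\ge e^{-u^2}$ for $|u|\le1$. For $0<\eta\le1$ and $|u|\ge\eta$, we have $\varphi(u)\le e^{-\eta^2/3}$.

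Fix an even integer $\beta\ge6$ with $(\beta+5)(1-\delta)<\beta$. Each reduction will supply integers $k$ and $T$, and a size parameter $s\ge\max(k,T)$. The parameter $s$ is polynomial in the size of the original instance and may be taken larger than any fixed constant. Put
$$
\gamma=2^{-s^{\beta+2}},\qquad R=s^{\beta+4},\qquad n=(T+1)R .
$$
The data will be constant on each of $T+1$ consecutive *phases* of length $R$, numbered $0,\dots,T$. We will take $\gamma_k\le\gamma$. Positive constants $c$, and implied constants, depend only on $\delta$ and the fixed features of the model.

For a fixed $\eta\in(0,1]$, say that a path *tracks* the data if every phase contains a date with $|\log X_i-\log\psi_i|<\eta$. A path that does not track has $\prod_i\varphi\le e^{-R\eta^2/3}$. The probability of more than $T$ renewals at dates $2,\dots,n$ is at most $(nk\gamma)^{T+1}$. Consequently
$$
\Lambda\le\gamma^Te^{-cs^{\beta+2}}+\mathbb P(\text{the path tracks and has at most }T\text{ renewals}).\tag{A.5}
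$$

A *pattern* specifies which multipliers are renewed at which dates. There are at most $(nk)^T$ patterns with $T$ renewals. Since $nk\gamma\le1/2$, the probability of a pattern lies between one half of the product of its renewal probabilities and that product itself.

In each reduction we will find an explicit number $J=O(s^{\beta+1})$ such that
$$
\begin{aligned}
\log\Lambda&\ge T\log\gamma-J-O(s^{\beta-1})&&\text{for yes-instances},\\
\log\Lambda&\le T\log\gamma-J-cs^\beta&&\text{for no-instances}.
\end{aligned}\tag{A.6}
$$
Since $n\le2s^{\beta+5}$, we have $n^{1-\delta}=o(s^\beta)$. An approximation to within $n^{1-\delta}$ therefore distinguishes the two cases.

#### A.4.2 Finitely supported multipliers

We begin with an ordering problem. Tokens $1,\dots,k$ are to be called one at a time, each exactly once. A *condition* $(t,\rho,r)$, with $0\le r\le\rho\le k$, requires that exactly $r$ of the tokens $1,\dots,\rho$ be among the first $t$ called.

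**Lemma 3.** *It is NP-hard to decide whether some calling order satisfies a given list of conditions.*

*Proof.* Consider systems of Boolean equations of the form
$$
x\vee y=z\wedge w,\tag{A.7}
$$
in which two of the variables are fixed at 0 and 1. Satisfiability of such systems is NP-hard, by reduction from 3-SAT. The equations $x\vee x'=1\wedge1$ and $0\vee0=x\wedge x'$ make $x'$ the negation of $x$. A clause $l_1\vee l_2\vee l_3$ is expressed by $l_1\vee l_2=u\wedge u$ and $u\vee l_3=1\wedge1$, with a new variable $u$.

Given a system, divide the tokens into consecutive groups. Use one pair for each variable and one triple for each equation. For each equation, also use four singletons numbered below all the pairs and triples, and four singletons numbered above them. Conditions at all group boundaries can prescribe how many tokens of each group have been called at any chosen time.

*Variables.* One token of each pair is called at the start, and the other at the end. The variable equals 1 if the lower token is called first. In between, the number of called tokens up to the middle of the pair is a known integer plus the variable. One further condition fixes each of the two constants.

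*Equations.* The tokens of a triple are called at three separate times. Let $p$ and $p'$, both in $\{1,2,3\}$, be the positions within the triple of the first and last tokens called. After the first call, the counts up to its first and second positions are, apart from known integers,
$$
x=\mathbf 1\{p=1\},\qquad z=\mathbf 1\{p\le2\}.
$$
After the second call they are, again apart from known integers,
$$
w=\mathbf 1\{p'\ge2\},\qquad y=\mathbf 1\{p'=3\}.
$$
The six possible orders give the following values.

| $(p,p')$ | $(1,2)$ | $(1,3)$ | $(2,3)$ | $(2,1)$ | $(3,1)$ | $(3,2)$ |
|---|---|---|---|---|---|---|
| $xyzw$ | 1011 | 1111 | 0111 | 0010 | 0000 | 0001 |

These are exactly the solutions of (A.7).

*Comparisons.* Suppose that two counts currently equal known integers plus bits $x$ and $x'$. Require the next two calls to be a specified unused low singleton and a specified unused high singleton, in either order. Let $u=1$ if the low one comes first, and $u=0$ otherwise. Between the two calls, the counts are the same known integers plus $x+u$ and $x'+u$. Impose the conditions $x+u=1$ and $x'+u=1$. They can be met exactly when $x=x'$, and the comparison does not affect any pair or triple.

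Process the equations in turn. After the first call from a triple, compare its bits $x,z$ with the corresponding variables. After the second call, do the same for $w,y$. Then make the third call. The resulting list of conditions has polynomial length, and it is satisfiable exactly when the system is. ∎

*From conditions to requests.* Put $v_i=\log\mu_i$. The largest difference of support points, $v_q-v_1$, is attained by only one ordered pair. The second largest is $\max(v_{q-1}-v_1,\,v_q-v_2)$, and by (4.1) it too is attained by only one ordered pair. These two pairs share one point. Call that point $\mathsf B$, and call the other two $\mathsf U$ and $\mathsf C$, for "uncalled" and "called". Each of the four transitions
$$
\mathsf U\to\mathsf B,\qquad\mathsf B\to\mathsf U,\qquad\mathsf C\to\mathsf B,\qquad\mathsf B\to\mathsf C
$$
is then identified, among all transitions in the support, by the size of its jump.

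Given an instance of Lemma 3, form a sequence of *requests* for these transitions. For $t=1,\dots,k$, do the following.

1. Request $\mathsf U\to\mathsf B$ and then $\mathsf B\to\mathsf C$.
2. For each condition $(t,\rho,r)$, request $\mathsf C\to\mathsf B$ $r$ times and then $\mathsf B\to\mathsf C$ $r$ times. Follow this by $\mathsf U\to\mathsf B$ $\rho-r$ times and then $\mathsf B\to\mathsf U$ $\rho-r$ times.

A *service* places $k$ tokens at initial support points and carries out each request by moving a token that is currently at its starting point. Each move of token $j$ costs $j$. Let $T$ be the number of requests, and put
$$
C^*=k(k+1)+\sum_{(t,\rho,r)}\rho(\rho+1).
$$

The requests remove a net total of $k$ tokens from $\mathsf U$, so in any service all tokens start there. The point $\mathsf B$ is therefore empty before and after each operation of type 1 or 2.

An operation of type 1 moves one token from $\mathsf U$ to $\mathsf C$. These operations define a calling order and have total cost $k(k+1)$.

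An operation of type 2 moves $r$ distinct called tokens and $\rho-r$ distinct uncalled tokens twice each, and returns them to where they were. Its cost is at least $\rho(\rho+1)$, with equality exactly when it uses tokens $1,\dots,\rho$. This is possible exactly when the condition $(t,\rho,r)$ holds.

Thus a yes-instance has a service of cost $C^*$, while every service of a no-instance costs at least $C^*+1$.

*From requests to data.* Take $s\ge\max(k,T,C^*)$, $b=2^{s^\beta}$ and $\gamma_k=\gamma/b$. Identify token $j$ with multiplier $k+1-j$, whose renewal probability lies in $[\gamma b^{-j},2\gamma b^{-j}]$. In phase 0, let $\log X_i=k\mathsf U$. From one phase to the next, add the jump of the corresponding request. The observations are rational and have polynomial length.

Let $p_*$ be the smallest atom of $F_M$. For a yes-instance, carry out an optimal service at the first dates of phases $1,\dots,T$. On this path $\psi_i=X_i$ for all $i$, so
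$$
\Lambda\ge\tfrac12p_*^{k+T}\gamma^Tb^{-C^*}.
$$

For a no-instance, choose $\eta\le1$ so that $2\eta$ is smaller than every gap between distinct members of $\{v_i-v_{i'}\}$, a set that includes zero. On a tracking path, mark one qualifying date in each phase. Between consecutive marked dates, $\log\psi_i$ changes by an amount within $2\eta$ of the requested jump. At least one renewal is therefore needed in each such interval.

If there are at most $T$ renewals in all, each interval contains exactly one. By the choice of $\eta$, that renewal makes the requested transition. The path thus defines a service, which costs at least $C^*+1$. The last term of (A.5) is consequently at most $(2nk\gamma)^Tb^{-C^*-1}$.

These bounds give (A.6) with $J=C^*\log b$, and prove part (i).

#### A.4.3 Log-normal multipliers

We reduce from numerical three-dimensional matching, which is NP-complete even when its numbers are written in unary (Garey and Johnson, 1979, problem SP16). An instance consists of positive integers $u_j,v_j,w_j<B$, for $1\le j\le k$, with total sum $kB$. The question is whether they can be divided into $k$ triples, each containing one number from each list and each having sum $B$.

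Put $T=3k$ and $A=500k^3B^2$. Define jumps $d_t=A+e_t$ by
$$
e_j=2u_j,\qquad e_{k+j}=v_j-B,\qquad e_{2k+j}=2w_j,\qquad1\le j\le k .
$$
For a sequence $x=(x_1,\dots,x_r)$, possibly empty, let
$$
Q(x)=\min_{c\in\mathbb R}\sum_{l=0}^r(c+x_1+\dots+x_l)^2=\sum_{i,l=1}^r\frac{\min(i,l)\{r+1-\max(i,l)\}}{r+1}x_ix_l .
$$
An *assignment* divides $d_1,\dots,d_T$ into $k$ subsequences, one for each multiplier. Its cost $V$ is the sum of $Q$ over these subsequences. Put
$$
V^*=4kA^2+\tfrac12\sum_{j=1}^k(d_j^2+d_{2k+j}^2).
$$

**Lemma 4.** *A yes-instance has an assignment of cost $V^*$. In a no-instance, every assignment costs at least $V^*+1$.*

*Proof.* Call an assignment *proper* if every multiplier receives one jump from each third of the sequence. For three jumps,
$$
Q(x)=\tfrac14(x_1+2x_2+x_3)^2+\tfrac12(x_1^2+x_3^2).
$$
The cost of a proper assignment is therefore $V^*+\sum(u+v+w-B)^2$, where the sum is over its triples. It remains to show that every other assignment costs at least one more than a proper assignment.

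Suppose that multiplier $j$ receives $r_j$ jumps. Since $|e_t|\le2B$, the formula for $Q$ gives
$$
\Bigl|V-A^2\sum_j\frac{r_j(r_j+1)(r_j+2)}{12}\Bigr|\le216k^3AB .
$$
For integers $r\ge0$, we have $r(r+1)(r+2)/12\ge5+4(r-3)+\mathbf 1\{r\ne3\}$. If some $r_j\ne3$, the cost thus exceeds that of a proper assignment by at least $A^2-432k^3AB\ge1$.

If all $r_j=3$, then
$$
V=5kA^2+A\Bigl(3\sum_te_t+\sum_{\text{middle jumps}}e_t\Bigr)+E,\qquad0\le E\le20kB^2 .
$$
The $k$ values $e_t$ in the second third are negative integers, and all the others are positive. The sum over middle jumps is therefore smallest exactly when these are the jumps of the second third, which is exactly when the assignment is proper. Otherwise that sum is larger by at least one, and the cost is larger by at least $A-20kB^2\ge1$. ∎

For three jumps, the minimizing $c$ in $Q$ is $-(3x_1+2x_2+x_3)/4$. The sum of these minimizers is the same for all proper assignments, namely
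$$
c_0=-\tfrac14\sum_{j=1}^k(3d_j+2d_{k+j}+d_{2k+j}).
$$
Take $s\ge\max(T,V^*)$, $\Delta=s^{\beta/2}$ and $\gamma_k=\gamma$. In phase $t$, use a rational observation of polynomial length whose logarithm is within $1/n$ of
$$
-k\lambda+\Delta(c_0+d_1+\dots+d_t).
$$
Given a pattern with $T$ renewals, let $\xi\in\mathbb R^{4k}$ list the $k$ initial and $T$ renewed values of $\log M+\lambda$. Its coordinates are independent $\mathrm N(0,2\lambda)$ variables. Put $J=\Delta^2V^*/(4\lambda)$.

*Yes-instances.* Take a proper assignment of cost $V^*$, and renew the assigned multiplier at the first date of each of phases $1,\dots,T$. This pattern has probability at least $\frac12(\gamma b^{-k})^T$.

Let $\xi^*$ be $\Delta$ times the vector of minimizing values $c+x_1+\dots+x_l$ in the definition of $V$, so that $\|\xi^*\|^2=\Delta^2V^*$. If every coordinate of $\xi-\xi^*$ is at most $1/(kn)$ in absolute value, then $|\log X_i-\log\psi_i|\le2/n$ for all $i$, and so $\prod_i\varphi\ge e^{-4/n}$. This event has conditional probability at least
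$$
\Bigl(\frac2{kn}\Bigr)^{4k}(4\pi\lambda)^{-2k}\exp\Bigl\{-\frac{(\Delta\sqrt{V^*}+1)^2}{4\lambda}\Bigr\}.
$$
The first line of (A.6) follows.

*No-instances.* Use (A.5) with $\eta=1$, and mark one qualifying date in each phase of a tracking path. Between the marked dates of phases $t-1$ and $t$, the change in $\log\psi_i$ is within 4 of $\Delta d_t$, and $\Delta d_t>4$. A tracking path with at most $T$ renewals therefore has exactly one renewal in each such interval.

Its pattern defines an assignment. Each coordinate of $\xi$ differs by at most $4T$ from the value obtained with the same initial values and the exact jumps $\Delta d_t$. Lemma 4 gives
$$
\|\xi\|\ge\Delta\sqrt{V^*+1}-8T\sqrt k,
$$
and hence, since $\beta\ge6$,
$$
\|\xi\|^2\ge\Delta^2(V^*+1)-O(s^{\beta-1}).
$$

For $0<\vartheta<1$, we have $\mathrm E\exp\{(1-\vartheta)\|\xi\|^2/(4\lambda)\}=\vartheta^{-2k}$. Markov's inequality with $\vartheta=s^{-2}$ bounds the probability of tracking, given the pattern, by
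$$
\exp\bigl\{-J-s^\beta/(4\lambda)+O(s^{\beta-1})\bigr\}.
$$
The patterns with $T$ renewals have total probability at most $(nk\gamma)^T$. Substituting in (A.5) gives the second line of (A.6), and proves part (ii). ∎
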